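\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\rel}{\mathrm{rel}}

\title{Cutting Planes on a Tree: the Price of Ill-Conditioning\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimization of a smooth convex function on $\R^d$ is considered when the only feedback is an unbiased random gradient whose noise may grow in proportion to the true gradient. With exact gradients, or with such noise in one dimension, bisection removes the effect of the condition number $\kappa$ up to a factor $\log\kappa$. We show that this fails for noisy gradients in higher dimension, and we determine what replaces it. If the noise has a finite $b$-th moment, $1<b\le2$, the number of samples that must be paid for ill-conditioning is
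\[
\exp\Big((1+o(1))\sqrt{\tfrac{b}{b-1}\,\log d\,\log\kappa}\Big)
\]
whenever $\log\log\kappa\ll\log d\ll\log\kappa$. An additive noise component adds the usual statistical term to this cost. The upper bound is attained by a tree of nested cutting-plane searches, and is smaller than every power of $\kappa$. The lower bound holds for all randomized policies and, for $b=2$, for Gaussian noise. In particular, no policy has sample complexity polynomial in $d$ and $\log\kappa$.
\end{abstract}

\section{Introduction}

\subsection{Stochastic Convex Optimization beyond One Dimension}

In first-order stochastic convex optimization, a learner queries points $x_t$ and observes random vectors $G(x_t,\xi_t)$ whose mean is the gradient $g(x_t)$ of an unknown convex function $f$. A standard assumption~\cite{BCN} allows the noise an additive part and a part that scales with the gradient:
\begin{equation}\label{eq:noise}
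\big(\E\|G(x,\xi)-g(x)\|^b\big)^{1/b}\le\rho\,\big(\|g(x)\|+\sigma\big).
\end{equation}
The usual case is $b=2$, while $1<b<2$ admits infinite variance. For $b=2$ and $\sigma=0$, \eqref{eq:noise} is the strong growth condition~\cite{SLR,VBS}.

In one dimension, Vakili, Salgia and Zhao~\cite{VSZ} replace gradient steps by a random walk on a tree of intervals (RWT), guided by tests of the sign of $g$. The walk approaches the minimizer geometrically at a rate that does not depend on $f$, even under heavy tails. When $\sigma=0$, a constant number of samples suffices for each sign test, so conditioning plays essentially no role. Their paper ends by pointing to the high-dimensional problem. We ask how much of this insensitivity to conditioning can be kept in dimension $d$, by any policy.

\subsection{Gradient Descent and Cutting Planes}

Take $b=2$ and $\sigma=0$ for the moment, and let $\kappa$ be the condition number of $f$. Stochastic gradient descent (SGD) halves the error with $O(\kappa)$ samples~\cite{SLR}, and accelerated SGD with $O(\sqrt\kappa)$ samples~\cite{VBS}.

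The multidimensional form of bisection is the centroid method~\cite{Levin,Newman}, which needs $O(d\log\kappa)$ exact gradients. It is fragile under noise. The cosine of the angle between $g(x)$ and $x-x^*$ can be of order $\kappa^{-1/2}$, so a relative error of that order can cut off the minimizer $x^*$. Averaging the noise down to this level takes about $\kappa$ samples per cut. We are unaware of an earlier bound under \eqref{eq:noise} that is subpolynomial in $\kappa$ in growing dimension, or of a lower bound that excludes $\mathrm{poly}(d,\log\kappa)$.

\subsection{PCT: a Subpolynomial and Robust Approach}

Let $q=b/(b-1)$. We show that, for $\log\log\kappa\ll\log d\ll\log\kappa$, finding an $\epsilon$-optimal point of an $\alpha$-strongly convex function takes
\begin{equation}\label{eq:main}
\Big[\exp\big(\sqrt{q\log d\,\log\kappa}\big)+\big(\sigma^2/(\alpha\epsilon)\big)^{q/2}\Big]^{1+o(1)}
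\end{equation}
samples. Theorem~\ref{thm:sharp} gives the precise statement and also covers functions that are not strongly convex. The second term is the classical statistical cost. The first is the price of ill-conditioning, and it is determined including the constant in the exponent. Table~\ref{tab} compares it with the earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Centroid method, exact gradients~\cite{Levin,Newman} & $d\log\kappa$\\ \hline
SGD~\cite{SLR} & $\kappa$\\ \hline
Accelerated SGD~\cite{VBS} & $\sqrt\kappa$\\ \hline
PCT (Theorem~\ref{thm:upper}) & $\exp\big((1+o(1))\sqrt{2\log d\log\kappa}\big)$\\ \hline
Lower bound (Theorem~\ref{thm:lower}) & $\exp\big((1-o(1))\sqrt{2\log d\log\kappa}\big)$\\ \hline
\end{tabular}
\caption{Samples for a constant-factor reduction of the error, with $b=2$, $\sigma=0$ and $\log\log\kappa\ll\log d\ll\log\kappa$.}\label{tab}
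\end{table}

We call the policy Proximal Cuts on a Tree (PCT). A cut is hard to estimate at a point where steep directions dominate the gradient. Before each cut, PCT therefore removes their contribution by solving a more strongly regularized problem, and it solves that problem in the same way. This produces a tree of searches with about $d\log\kappa$ children per node. Nodes near the root are few, so they can afford large batches and span a wide range of curvatures. Giving every level the same total number of samples yields \eqref{eq:main}.

The lower bound shows that this nesting cannot be avoided. The hard function is a valley within a valley, repeated many times, and the floor of each valley is a random field over the flatter coordinates. Progress at one level requires solving the next level at many separate places. Because the noise is unbiased, information on the flat levels also leaks at every query. The main step is to show that each cheap solution of a level consumes its own share of the leaked information.

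\subsection{Other Related Work}

RWT was combined with coordinate minimization in~\cite{SZV} for smooth strongly convex functions. Stochastic cutting-plane methods for purely additive noise are given in~\cite{SZ,MOSZ}. They depend only logarithmically on the Lipschitz constant, and Theorem~\ref{thm:lower} shows that this does not extend to \eqref{eq:noise}. For adversarial relative errors, which cannot be averaged out, Vasin and Gasnikov~\cite{VG} rule out the $\sqrt\kappa$ rate for a class of gradient methods.

Recursion over curvature scales is used by Kelner et al.~\cite{Kelner} for sums of non-interacting functions, where it also gives complexities of product form. Recursive cutting planes over blocks of coordinates are used in~\cite{BZJ} to save memory.

Several of our tools are borrowed. The relative-error test for a proximal point, and the separating hyperplane it provides, are due to Solodov and Svaiter~\cite{SS}. The local estimate is the median of means~\cite{NY,HS}. The output is formed from an accuracy certificate as in~\cite{NOR}. One level of the hard function is the classical sup-norm instance~\cite{NY,BGP}, locally smoothed in the manner of~\cite{GN}. Noise that reveals part of a gradient only rarely appears in~\cite{NY,Arj}.

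\section{Problem Formulation}

We minimize a differentiable function $f:\R^d\to\R$ with gradient $g$. It has a minimizer $x^*$ with $\|x^*\|\le R$, and $f^*=f(x^*)$. A policy chooses each query point from past observations and its own randomness, and finally outputs a point $\hat x$. It observes gradient samples only, and it knows the parameters introduced below. Norms without a subscript are Euclidean or operator norms, and logarithms are natural.

\subsection{Function Characteristics}

The gradient is $\beta$-Lipschitz, and $f$ is $\alpha$-strongly convex for some $\alpha\ge0$. The value $\alpha=0$ stands for plain convexity. For a target accuracy $\epsilon>0$, put
\[
\mu=\max\{\alpha,\epsilon/R^2\},\qquad \kappa=\beta/\mu .
\]
Thus $\kappa=\beta/\alpha$ for strongly convex functions and small $\epsilon$, and $\kappa=\beta R^2/\epsilon$ for convex functions. We assume $\kappa\ge16$.

\subsection{Noise Characteristics}

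The seeds $\xi_t$ are i.i.d., $\E\,G(x,\xi)=g(x)$, and \eqref{eq:noise} holds for all $x$, with $b\in(1,2]$, $\rho>0$ and $\sigma\ge0$. We write
\[
q=b/(b-1),\qquad\Gamma(x)=\|g(x)\|+\sigma .
\]
A light-tailed example with $b=2$ and $\sigma=0$ is
\begin{equation}\label{eq:gauss}
G(x,\xi)=g(x)+\rho\,\|g(x)\|\,\xi/\sqrt d,\qquad \xi\sim\mathcal N(0,I_d).
\end{equation}

The \emph{sample complexity} $N$ is the least $T$ for which some policy with $T$ queries achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $2/3$, for every such function and noise. The letter $C$ denotes constants that depend only on $b$ and $\rho$.

\section{Proximal Cuts on a Tree}

PCT uses a routine $\Est(y,\zeta)$, specified in Section~\ref{sec:est}, which returns an estimate $\hat g$ of $g(y)$. The estimate is \emph{good} if $\|\hat g-g(y)\|\le\zeta\,\Gamma(y)$.

\subsection{The Recursion on the Tree}

Set
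\[
\lambda=\max\{\mu,\sigma^2/\epsilon\},\qquad M=\lceil14d\log(16\kappa)\rceil,\qquad K_j=\min\{2M^{2(j-1)/q},16\kappa\}.
\]
Let $J$ be the least integer with $K_1\cdots K_J\ge16\kappa$. Put $\lambda_J=\lambda$ and $\lambda_{j-1}=K_j\lambda_j$, so that $\lambda_0\ge16\beta$. Finally, let
\[
h=\frac1{4J},\qquad \eta_j=\frac14+jh\le\frac12,\qquad \zeta_j=\frac{h}{64\sqrt{K_j}}.
\]

A node at height $j$ receives a center $c$ and approximately minimizes $f(y)+\frac{\lambda_j}2\|y-c\|^2$. We call $y$ \emph{$j$-accurate for $c$} if
\begin{equation}\label{eq:acc}
\|g(y)+\lambda_j(y-c)\|\le\eta_j\,\Gamma(y).
\end{equation}
A leaf takes one gradient step: $\Prox_0(c)=c-\Est(c,1/8)/\lambda_0$. For $j\ge1$, the procedure $\Prox_j(c)$ is as follows.

\begin{center}
\fbox{\parbox{5.7in}{
$\rhd$ Let $y_0=c$ and $\hat v_0=\hat g_0=\Est(c,\zeta_j)$. Let $P$ be the closed ball with center $c$ and radius $3\|\hat g_0\|/\lambda_j$.\\[0.5em]
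$\rhd$ For $i=1,\dots,M$, let $x_i$ be the centroid of $P$, compute
\[
y_i=\Prox_{j-1}\big(c+(1-1/K_j)(x_i-c)\big),\quad \hat g_i=\Est(y_i,\zeta_j),\quad \hat v_i=\hat g_i+\lambda_j(y_i-c),
\]
and replace $P$ by $P\cap\{z:\ip{\hat v_i}{z-x_i}\le0\}$.\\[0.5em]
$\rhd$ Return the point among $y_0,\dots,y_M$ with the smallest score $\|\hat v_i\|-(\eta_j-h/2)\|\hat g_i\|$.
}}
\end{center}
If $P$ is a single point, its centroid is that point.

\subsection{The Outer Search}

Let $r=\sqrt{\epsilon/(64\lambda)}\le R/8$, $M'=\lceil3d\log(2R/r)\rceil$ and $\zeta=\sqrt{\mu/\lambda}/32$. Start from the ball $P$ of radius $2R$ about the origin. For $i=1,\dots,M'$, let $x_i$ be the centroid of $P$, compute $y_i=\Prox_J(x_i)$ and $\hat g_i=\Est(y_i,\zeta)$, and replace $P$ by $P\cap\{z:\ip{\hat g_i}{z-x_i}\le0\}$. Define
\[
\ell_i(z)=\ip{\hat g_i}{x_i-z}-r\|\hat g_i\|.
\]
Choose a probability vector $\pi$ that minimizes $\max_{\|z\|\le R}\sum_i\pi_i\ell_i(z)$, and output $\hat x=\sum_i\pi_iy_i$.

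\subsection{The Local Estimate}\label{sec:est}

Fix a failure probability $\delta\in(0,1)$ and let $k=\lceil8\log(4M'M^J/\delta)\rceil$. The routine $\Est(y,\zeta)$ draws $k$ batches of $\lceil(24\rho/\zeta)^q\rceil$ samples at $y$ and averages each batch. About each batch mean it forms the smallest closed ball containing more than $k/2$ of the means. It returns the mean whose ball is smallest.

\section{Complexity Analysis}

The upper bound rests on two lemmas, one for the local estimate and one for the recursion. We state them first and then turn to the lower bound.

\subsection{The Accuracy of the Local Estimate and of the Recursion}

\begin{lemma}\label{lem:est}
Conditionally on the past, each call of $\Est$ is good with probability at least $1-e^{-k/8}$.
\end{lemma}

\emph{Proof:} See Appendix A.

\begin{lemma}\label{lem:prox}
If all its estimates are good, $\Prox_j(c)$ returns a point that is $j$-accurate for $c$. One call of $\Prox_J$ makes at most $3M^J$ estimates and draws at most $kM^C\exp(\sqrt{q\log M\log\kappa})$ samples.
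\end{lemma}

\emph{Proof:} See Appendix B.

The precision needed at height $j$ is governed by the ratio $K_j$ of two consecutive curvatures, whatever the value of $\kappa$. There are about $M^{J-j+1}$ estimates at this height, and each needs about $K_j^{q/2}\approx M^{j-1}$ samples. All heights therefore cost about the same.

\subsection{The Sample Complexity of PCT}

\begin{theorem}\label{thm:upper}
Let $L=\log\big(16d\kappa\lambda R^2/(\epsilon\delta)\big)$. In every dimension, PCT achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $1-\delta$, using at most
\[
C\,d\,L^2\Big[M^C\exp\big(\sqrt{q\log M\,\log\kappa}\big)+\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{q/2}\Big]
\]
samples, where $M=\lceil14d\log(16\kappa)\rceil$.
\end{theorem}

\emph{Proof:} See Appendix C.

For every $\gamma>0$, the exponential factor is at most $\kappa^\gamma M^{q/(4\gamma)}$. Any positive power of $\kappa$ can thus be reached at a cost polynomial in the dimension.

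\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
The sample complexity is bounded below as follows.
\begin{itemize}
\item Let $d\ge2$ and $\nu=\lfloor d/(320\,q\log\kappa\log d)\rfloor$. If $\nu\ge3$, then already for $\sigma=0$,
\[
N\ge d^{-C}\exp\big(\sqrt{q\log\nu\,\log\kappa}\big).
\]
For $b=2$, this holds even if the noise is known to be the Gaussian noise \eqref{eq:gauss}.
\item In every dimension, $N\ge C^{-1}\big(\sigma^2/(\mu\epsilon)\big)^{q/2}$.
\end{itemize}
\end{theorem}

\emph{Proof:} The hard instances are built in Appendix D, and the theorem is proved in Appendix E. The second part is the classical two-point bound and is included for completeness.

Taking $\log\kappa=\sqrt d$ gives $N\ge\exp(d^{1/4})$ for large $d$, whereas $O(d^{3/2})$ exact gradients reduce the error by a constant factor. The bound survives preconditioning: all the hard functions have condition number at most $d^{16}$ after one diagonal change of variables, which the policy may be told.

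As in~\cite{VSZ}, only the mean loss $f$ is assumed convex, and this matters. Suppose that $\sigma=0$ and that every $G(\cdot,\xi)$ is the gradient of a $\beta$-smooth convex function. Then $G(x^*,\xi)=0$ almost surely, so every batch mean satisfies $\ip{\hat g}{x-x^*}\ge\|\hat g\|^2/\beta$. In that case no cut removes $x^*$, and the obstacle studied here is absent.

\subsection{The Price of Ill-Conditioning}

\begin{theorem}\label{thm:sharp}
Fix $b\in(1,2]$ and $\rho>0$. Let $d,\kappa\to\infty$ with $\log\log\kappa=o(\log d)$, $\log d=o(\log\kappa)$ and $\log(\mu R^2/\epsilon)\le d^{O(1)}$. Then, uniformly in $\sigma\ge0$,
\[
N=\Big[\exp\big(\sqrt{q\log d\,\log\kappa}\big)+\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{q/2}\Big]^{1+o(1)}.
\]
\end{theorem}

\emph{Proof:} Let $Q$ be the quantity in brackets. Both $\log M$ and $\log\nu$ equal $(1+o(1))\log d$. Since $\log d=o(\sqrt{\log d\log\kappa})$, every fixed power of $d$ is $Q^{o(1)}$. For $\delta=1/3$ we also have $L\le d^{O(1)}+\log Q=Q^{o(1)}$. The claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}.\qed

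\section{Conclusion}

The insensitivity of noisy bisection to conditioning extends to high dimension only in part. Under noise that scales with the gradient, the condition number costs less than any power of $\kappa$ and more than any polynomial in $d$ and $\log\kappa$. The moment order of the noise sets the constant in the exponent.

Our results count samples, not arithmetic operations, and they concern the error of the output, not the cumulative regret. The two constants in the exponent match only in the range of Theorem~\ref{thm:sharp}. PCT also uses the parameters of the problem, and we have not addressed adaptation to them.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $\Gamma=\Gamma(y)$, and let $X_1,\dots,X_n$ be the noise vectors of one batch. By symmetrization, the inequality $b\le2$ and Jensen's inequality,
\[
\E\Big\|\sum_iX_i\Big\|\le2\,\E\Big(\sum_i\|X_i\|^2\Big)^{1/2}\le2\Big(\sum_i\E\|X_i\|^b\Big)^{1/b}\le2n^{1/b}\rho\,\Gamma.
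\]
Since $n^{1/q}\ge24\rho/\zeta$, Markov's inequality puts a batch mean within $\zeta\Gamma/3$ of $g(y)$ with probability at least $3/4$. By Hoeffding's inequality, more than $k/2$ means are this close, except with probability $e^{-k/8}$. On that event the smallest ball has radius at most $2\zeta\Gamma/3$ and contains one of the close means. Its center is then within $\zeta\Gamma$ of $g(y)$.
\end{proof}

\section*{Appendix B}

We use Gr\"unbaum's theorem~\cite{Gru}: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e<e^{-0.45}$ of its volume.

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
\emph{The leaves.} Let $y=c-\hat g/\lambda_0$. We have $\|\hat g\|\le\frac98\Gamma(c)$ and $\lambda_0\ge16\beta$, so $\|g(y)-g(c)\|\le\frac9{128}\Gamma(c)$. Hence $\|g(y)-\hat g\|\le\frac{25}{128}\Gamma(c)$ and $\Gamma(y)\ge\frac{119}{128}\Gamma(c)$. This gives \eqref{eq:acc} with $\eta_0=1/4$.

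\emph{The score.} Let $j\ge1$ and assume the claim for $j-1$. Let $\phi(y)=f(y)+\frac{\lambda_j}2\|y-c\|^2$, with minimizer $y^*$. Put $v_i=\nabla\phi(y_i)$ and $\eta=\eta_j-h/2$. The score of $y_i$ differs from $\|v_i\|-\eta\|g(y_i)\|$ by at most $\frac32\zeta_j\Gamma(y_i)\le\frac h4\Gamma(y_i)$. A candidate with score at most $\eta\sigma$ is therefore $j$-accurate, and it suffices to show that there is one. Suppose that there is none. Then
\begin{equation}\label{eq:fail}
\|v_i\|>(\eta_{j-1}+h/4)\,\Gamma(y_i)\ge\Gamma(y_i)/4\qquad(0\le i\le M).
\end{equation}
In particular, $v_i\ne0$ and $\|\hat v_i-v_i\|\le4\zeta_j\|v_i\|\le\|v_i\|/8$.

\emph{The initial ball.} Let $D=\|y^*-c\|$, which is positive because $v_0\neq0$. Since $v_0=\nabla\phi(c)$, we have $\lambda_jD\le\|v_0\|\le(1+\kappa)\lambda_jD$. The radius of the initial ball thus lies between $2D$ and $7\kappa D$.

\emph{Every cut keeps a ball about $y^*$.} Fix $i\ge1$ and drop this index. Write $K=K_j$ and $\Lambda=\lambda_{j-1}-\lambda_j\le K\lambda_j$. The center passed to the child is $c'=(\lambda_jc+\Lambda x)/\lambda_{j-1}$, so
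\[
g(y)+\lambda_{j-1}(y-c')=v-\Lambda(x-y).
\]
By the induction hypothesis, \eqref{eq:fail} and $\eta_{j-1}+h/4\le1/2$, this vector has norm at most $(1-h/2)\|v\|$. With $a=\|v\|/\Lambda$ and $s=\|y-y^*\|$, we obtain
\[
\ip v{x-y}\ge\tfrac h2\,a\|v\|,\qquad\|x-y^*\|\le2a+s.
\]
Strong convexity of $\phi$ gives $\ip v{y-y^*}\ge\lambda_js^2$. The inequality of arithmetic and geometric means gives $\frac h4a\|v\|+\lambda_js^2\ge\sqrt{h/K}\,\|v\|s$. Hence, with $\omega=h/(8\sqrt K)=8\zeta_j$,
\[
\ip v{x-y^*}\ge\|v\|\Big(\tfrac h4a+\sqrt{h/K}\,s\Big)\ge\omega\|v\|(2a+s).
\]
Because $\|\hat v-v\|\le\frac\omega2\|v\|$ and $\|\hat v\|\le2\|v\|$, it follows that
\[
\ip{\hat v}{x-y^*}\ge\tfrac\omega4\|\hat v\|(2a+s).
\]
By \eqref{eq:fail}, $\lambda_j\|y-c\|=\|v-g(y)\|\le5\|v\|$. Thus $D\le s+5Ka\le3K(2a+s)$, and the cut keeps the ball of radius $\omega D/(12K)$ about $y^*$.

\emph{The volume.} This ball lies in the initial ball. Minimality of $J$ gives $2^{J-1}<16\kappa$, so $J\le\min\{16\kappa,M\}$. The ratio of the two radii is therefore at most $2688\,\kappa JK^{3/2}\le(16\kappa)^6$. Every $\hat v_i$ is nonzero, so Gr\"unbaum's theorem yields $e^{-0.45M}\ge(16\kappa)^{-6d}$. This contradicts $M\ge14d\log(16\kappa)$.

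\emph{The cost.} There are $M^J$ estimates at the leaves and $(M+1)M^{J-j}$ at height $j\ge1$, at most $3M^J$ in total. An estimate at height $j\ge1$ uses at most $CkJ^qK_j^{q/2}\le CkJ^qM^{j-1}$ samples. The total is at most $CkJ^{q+1}M^J$. For $j<J$ we have $K_j<16\kappa$, so minimality of $J$ also gives $M^{(J-1)(J-2)/q}<16\kappa$. Hence
\begin{equation}\label{eq:J}
J\log M\le2\log M+\sqrt{q\log M\log(16\kappa)}.
\end{equation}
Together with $J\le M$, this proves the bound.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $4M'M^J$ estimates. By Lemma~\ref{lem:est}, all are good with probability at least $1-\delta$. Assume this. Consider one step of the outer search, drop its index, and write $g=g(y)$, $\Gamma=\Gamma(y)$ and $s=\|y-x^*\|$.

Lemma~\ref{lem:prox} gives $\|g-\lambda(x-y)\|\le\Gamma/2$. Hence $\|x-y\|\le3\Gamma/(2\lambda)$ and
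\[
\ip g{x-y}\ge\frac{\|g\|(\|g\|-\Gamma/2)}\lambda=\frac{(\Gamma-\sigma)(\Gamma-2\sigma)}{2\lambda}\ge\frac{\Gamma^2}{8\lambda}-\frac{\sigma^2}{2\lambda}\ge\frac{\Gamma^2}{8\lambda}-\frac\epsilon2.
\]
Also $\ip g{y-x^*}\ge f(y)-f^*+\alpha s^2/2$.

Replacing $g$ by $\hat g$ changes $\ip g{x-x^*}$ by at most $\zeta\Gamma\|x-x^*\|$. If $\mu=\alpha$, this is at most
\[
\zeta\Gamma s+\frac{3\zeta\Gamma^2}{2\lambda}\le\frac{\alpha s^2}2+\frac{\zeta^2\Gamma^2}{2\alpha}+\frac{3\zeta\Gamma^2}{2\lambda}\le\frac{\alpha s^2}2+\frac{\Gamma^2}{16\lambda}.
\]
If $\mu=\epsilon/R^2$, it is at most
\[
3R\zeta\Gamma\le\frac{\Gamma^2}{16\lambda}+36\lambda\zeta^2R^2\le\frac{\Gamma^2}{16\lambda}+\frac\epsilon4.
\]
Finally, $r\|\hat g\|\le2r\Gamma\le\Gamma^2/(16\lambda)+\epsilon/4$. Combining these inequalities, in both cases,
\begin{equation}\label{eq:cert}
f(y_i)-f^*\le\ell_i(x^*)+\epsilon\qquad(1\le i\le M').
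\end{equation}

We claim that $\min_i\ell_i(z)\le0$ whenever $\|z\|\le R$. This is clear if some $\hat g_i$ is zero. Otherwise, by Gr\"unbaum's theorem, the final set $P$ has smaller volume than a ball of radius $r$. Some cut $i$ then removes part of the ball of radius $r$ about $z$, which means $\ell_i(z)<0$.

By the minimax theorem, the chosen $\pi$ satisfies $\sum_i\pi_i\ell_i(x^*)\le0$. Convexity and \eqref{eq:cert} give $f(\hat x)-f^*\le\epsilon$.

Each outer step uses one call of $\Prox_J$ and at most $Ck(\lambda/\mu)^{q/2}$ further samples. We have $M'\le CdL$, and $k\le CL$ by \eqref{eq:J}. The sample bound follows from Lemma~\ref{lem:prox}.
\end{proof}

\section*{Appendix D}

This appendix builds the hard instances. Apart from the symbols of Section 2, its notation is independent of that used for PCT. Fix integers $\nu\ge3$, $J\ge1$ and $d\ge2$ with
\begin{equation}\label{eq:dim}
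320\,\nu J^2\log d\le d.
\end{equation}
This forces $d>8000$, which we use freely. Put $m=\lfloor d/J\rfloor\ge d/(2J)$, $\rho_1=\min\{\rho,1\}$, $\tau=d^{-7}$ and, for $1\le j\le J$,
\[
r_j=\tau^{3(j-1)},\qquad a_j=\tau r_j,\qquad\Delta_j=\tau^2r_j,\qquad p_j=\nu^{\,j-1-J}.
\]
Split $w\in\R^d$ into blocks $w_1,\dots,w_J\in\R^m$ and a remainder. Write $w_{<j}=(w_1,\dots,w_{j-1})$, and similarly $w_{\le j}$. Level $1$ will be the flattest and level $J$ the steepest.

\paragraph{The random fields.}
Let $\psi:\R\to[0,1]$ be a $C^2$ function that vanishes outside $(0,1)$, equals $1$ on $[\frac1{2d},1-\frac1{2d}]$, and satisfies $|\psi'|\le4d$ and $|\psi''|\le24d^2$. Rescaled copies of $10t^3-15t^4+6t^5$ provide the two ramps.

For $j\ge2$, the \emph{cells} of level $j$ are the cubes
\[
c=r_j\big(z+\tfrac ld\mathbf 1+[0,1)^{(j-1)m}\big),\qquad z\in\mathbb Z^{(j-1)m},\quad l\in\{0,\dots,d-1\}.
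\]
The cell $c$ carries the bump $\chi_c(y)=\prod_i\psi(y_i/r_j-z_i-l/d)$. Every point $y$ lies in $d$ cells, and $\chi_c(y)=1$ for at least one of them. Indeed, each of the fewer than $d$ coordinates of $y$ rules out at most one shift $l$. Level $1$ has a single cell, with $\chi_c\equiv1$.

Let the entries $U^j_{c,i}$ be independent and uniform on $[-1,1]$. Here $c$ ranges over the cells of level $j$, and $1\le i\le m$. Define
\[
\theta_{j,i}(w_{<j})=a_j\sum_cU^j_{c,i}\,\chi_c(w_{<j}),\qquad u_j(w)=w_j-\theta_j(w_{<j}).
\]
For every value of $U=(U^1,\dots,U^J)$, we have $|\theta_{1,i}|\le a_1$ and
\begin{equation}\label{eq:field}
|\theta_{j,i}|\le da_j,\qquad\|\nabla\theta_{j,i}\|_1\le4d^3\tau,\qquad\|\nabla^2\theta_{j,i}\|\le24d^4\tau/r_j.
\end{equation}

\paragraph{The function.}
On $\R^m$, let
\[
H_j(u)=\max_{\|v\|_1\le1}\Big\{\ip vu-\frac{\Delta_j}2\|v\|^2\Big\}.
\]
This function is convex and nonnegative, and $\|u\|_\infty-\Delta_j/2\le H_j(u)\le\|u\|_\infty$. Its gradient is the maximizer $v$, which is the projection of $u/\Delta_j$ on the unit $\ell_1$ ball. Thus $\nabla H_j$ is $1/\Delta_j$-Lipschitz, and $|v_i|=(|u_i|-\vartheta)_+/\Delta_j$ for some $\vartheta\ge0$.

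Since all $|v_i|\le1$, we have $\vartheta\ge\|u\|_\infty-\Delta_j$. Hence $v$ is supported on the \emph{active} coordinates, those with $|u_i|>\|u\|_\infty-\Delta_j$. Both $v$ and $\|u\|_\infty$ can therefore be computed from any set of coordinates that contains the active ones.

Let $S_1=1$ and $S_{j+1}=d^{23}\rho_1^{-1}p_j^{-1/q}S_j$. Let $S$ be the diagonal matrix equal to $S_j$ on block $j$ and to $1$ on the remainder. Define
\[
\Phi_j(w)=r_jH_j(u_j(w)),\qquad\Phi(w)=\tfrac12\|w\|^2+\sum_{j=1}^J\Phi_j(w),\qquad f_j(x)=\Phi_j(Sx),\qquad f(x)=\Phi(Sx).
\]
We identify $x$ with $w=Sx$. The gradient scale of level $j$ is $\gamma_j=S_jr_j$, so that
\begin{equation}\label{eq:gamma}
\gamma_{j+1}=d^2\rho_1^{-1}p_j^{-1/q}\gamma_j.
\end{equation}

Level $j$ is \emph{solved} at a point if $\|u_j\|_\infty\le\frac35a_j$ there. A point is \emph{$j$-exposed} if all levels above $j$ are solved at it. Every point is $J$-exposed. Whether a point is $j$-exposed does not depend on $U^j$.

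\begin{lemma}\label{lem:func}
The following hold for every $U$.
\begin{enumerate}
\item[(a)] $\Phi$ is $\frac12$-strongly convex and $6d^{15}$-smooth. Hence $f$ is $\frac12$-strongly convex and $6d^{15}S_J^2$-smooth.
\item[(b)] $\|\nabla f_j\|\le2\gamma_j$ everywhere. If level $j$ is not solved at $x$, then $\|g(x)\|\ge\gamma_j/(2\sqrt d)$.
\item[(c)] $\|x^*\|^2\le5\tau$. Level $1$ is solved at every $x$ with $f(x)-f^*\le\tau/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:field}, $\Phi_j$ is a maximum of functions with Hessians at least $-24d^4\tau I$. Since $24Jd^4\tau\le1/2$, strong convexity follows. The Jacobian of $u_j$ has norm at most $2$. So $\nabla\Phi_j$ is Lipschitz with constant $4r_j/\Delta_j+24d^4\tau\le5d^{14}$, which gives the smoothness.

(b) The gradient of $\Phi_j$ has $\ell_1$ norm at most $r_j$ in block $j$ and at most $4d^3\tau r_j$ in the earlier blocks together. It vanishes elsewhere. Since $S_j$ is increasing, the first claim follows.

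Suppose that level $j$ is not solved, and write $u=u_j(w)$. Then
\begin{align*}
\ip{w_j}u&\ge\ip{\theta_j}u\ge-d^2\tau r_j\|u\|_\infty,\\
\ip{\nabla_{w_j}\Phi_j}u&\ge r_jH_j(u)\ge(1-\tau)r_j\|u\|_\infty,\\
\textstyle\sum_{l>j}\ip{\nabla_{w_j}\Phi_l}u&\ge-4d^3\tau r_j\|u\|_\infty.
\end{align*}
Summing gives $\|\nabla_{w_j}\Phi\|_1\ge r_j/2$. Hence $\|g(x)\|\ge S_jr_j/(2\sqrt d)$.

(c) We have $\Phi\ge0$ and $\Phi(0)\le\tau+\sum_{j\ge2}dr_ja_j\le\frac54\tau$. Strong convexity gives $\|x^*\|^2\le5\tau$. The point at which all $u_j$ and the remainder vanish shows that $f^*\le d^3\tau^2$. If $f(x)\le f^*+\tau/2$, then $\|u_1\|_\infty\le f(x)+\Delta_1/2\le\frac35\tau$.
\end{proof}

\paragraph{The noise.}
For each level we compare the true oracle with a reference oracle that hides this level wherever it is not exposed. The reference oracles are used only in the proof and need not be unbiased.

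\begin{lemma}\label{lem:noise}
There is an unbiased oracle $G$ for $f$ that satisfies \eqref{eq:noise} with $\sigma=0$, and for each $j$ there is a reference oracle $G^j$, with the following properties.
\begin{enumerate}
\item[(a)] At a $j$-exposed point, $G^j=G$. It depends on $U^j$ only through $\nabla\Phi_j$ and $\|u_j\|_\infty$ at that point.
\item[(b)] At any other point, $G^j$ does not depend on $U^j$, and the two laws satisfy $\mathrm{KL}(G\,\|\,G^j)\le p_j$.
\end{enumerate}
For $b=2$, one may take $G$ to be the Gaussian oracle \eqref{eq:gauss}.
\end{lemma}

\begin{proof}
\emph{Gaussian noise.} At a point that is not $j$-exposed, let $G^j$ be \eqref{eq:gauss} with $g$ replaced by $g'=g-\nabla f_j$. This vector does not depend on $U^j$. By Lemma~\ref{lem:func}(b) and \eqref{eq:gamma},
\[
\zeta:=\|g-g'\|/\|g\|\le4d^{-3/2}\rho_1\sqrt{p_j}.
\]
The ratio $t=\|g\|/\|g'\|$ satisfies $|t-1|\le2\zeta\le0.1$, so $t^2-1-2\log t\le3(t-1)^2$. The divergence is
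\[
\frac d2(t^2-1-2\log t)+\frac{d\zeta^2t^2}{2\rho^2}\le\frac{7d\zeta^2}{\rho_1^2}\le p_j.
\]

\emph{Heavy-tailed noise.} Let $Z_j\sim\mathrm{Bernoulli}(p_j)$ and $\xi_j\sim\mathcal N(0,I_d)$ be independent. Put $G=S^2x+\sum_jY_j$, where
\[
Y_j=\begin{cases}\nabla f_j(x)&\text{if $x$ is $j$-exposed},\\ (Z_j/p_j)\big(\nabla f_j(x)+2\gamma_j\xi_j\big)&\text{otherwise}.\end{cases}
\]
This oracle is unbiased, and it is exact if all levels are solved. Otherwise let $l$ be the highest unsolved level. The random terms are those with $j<l$, and for each of them
\[
\big(\E\|Y_j-\nabla f_j\|^b\big)^{1/b}\le p_j^{-1/q}(2+2\sqrt d)\gamma_j+2\gamma_j\le3\sqrt d\,p_j^{-1/q}\gamma_j=3d^{-3/2}\rho_1\gamma_{j+1}.
\]
These bounds sum to at most $6d^{-3/2}\rho_1\gamma_l$, which is at most $\rho\|g(x)\|$ by Lemma~\ref{lem:func}(b). So \eqref{eq:noise} holds.

Obtain $G^j$ by deleting $\nabla f_j(x)$ from the second line of the definition of $Y_j$. Property (a) is immediate. A point that is not $j$-exposed is not exposed for any lower level either, so there $G^j$ does not depend on $U^j$. By data processing, the divergence is at most $p_j\|\nabla f_j\|^2/(8\gamma_j^2)\le p_j$.
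\end{proof}

\section*{Appendix E}

Keep the setting of Appendix D, and put $n=2\nu$ and $T=\nu^J$. Fix a policy with $T$ queries. In the coordinates $w=Sx$, its queries are $w^1,\dots,w^T$ and its output is $w^{T+1}$. Let $\P$ be the joint law of $U$, the policy's randomness and the answers of $G$. Let $\P_j$ be the corresponding law for $G^j$.

\paragraph{Leaders and components.}
Fix $j$, and go in order through the times $t\le T$ at which $w^t$ is $j$-exposed. Call $t$ a \emph{$j$-leader} if $\|w^t_{\le j}-w^s_{\le j}\|_\infty>\Delta_j$ for every earlier $j$-leader $s$. Otherwise, \emph{its leader} is the earliest $s$ for which this fails. A leader is its own leader. Let $N_j\le T$ be the number of $j$-leaders. For $j=1$ only, we also treat the output time $T+1$ as an exposed time and a leader, without counting it in $N_1$.

Write $u^t=u_j(w^t)$. If $s$ is the leader of $t$, then \eqref{eq:field} gives
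\begin{equation}\label{eq:follow}
\|u^t-u^s\|_\infty\le2\Delta_j.
\end{equation}
Hence all coordinates that are active at time $t$ belong to
\[
A_s=\{i:|u^s_i|\ge\|u^s\|_\infty-5\Delta_j\}.
\]

Join two $j$-leaders $s,s'$ by an edge if $\|w^s_{<j}-w^{s'}_{<j}\|_\infty\le2r_j$. For $j=1$, all pairs are joined. If two $j$-exposed queries have prefixes $w_{<j}$ in a common cell, their leaders are equal or adjacent.

A connected component is \emph{cheap} if it has at most $n$ leaders and one of them satisfies $\|u^s\|_\infty\le\frac23a_j$. Let $B_j$ be the number of cheap components. A cheap component is a region in which level $j$ was nearly solved after few distinct visits.

\begin{lemma}\label{lem:count}
If level $1$ is solved at the output and $B_1=0$, then $N_1\ge n$. For $j\ge2$, we always have $N_j\ge n(N_{j-1}-B_j)$.
\end{lemma}

\begin{proof}
At level $1$ there is one component, and it contains the output. Under the hypothesis it must have more than $n$ members, so $N_1\ge n$.

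Let $j\ge2$, and let $t\le T$ be a $(j-1)$-leader. Then $w^t$ is $j$-exposed and level $j$ is solved at it. By \eqref{eq:follow}, its $j$-leader $s$ satisfies $\|u^s\|_\infty\le\frac23a_j$.

Let $V_t$ be the set of $j$-leaders within graph distance $n$ of $s$. Their prefixes $w_{<j}$ lie within $3nr_j$ of $w^t_{<j}$ in the sup norm. The prefixes of distinct $(j-1)$-leaders are more than $\Delta_{j-1}=r_j/\tau>6nr_j$ apart. The sets $V_t$ are therefore disjoint. If $|V_t|\le n$, then $V_t$ is a whole component, and it is cheap. So at least $N_{j-1}-B_j$ of these sets have more than $n$ members.
\end{proof}

\begin{lemma}\label{lem:cheap}
For every $j$ and every integer $k\ge1$, $\P_j(B_j\ge k)\le e^{-mk/8}$.
\end{lemma}

\begin{proof}
Condition on the policy's randomness, on the oracle's seeds, and on $U^l$ for all $l\ne j$. The run is then a function of $U^j$. We describe $k$ cheap components by a short record, and bound the probability that any fixed record is correct.

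\emph{Records.} A record consists of $k$ disjoint lists. Each list is a nonempty increasing sequence of at most $n$ times in $\{1,\dots,T+1\}$, and its last time is \emph{marked}. Each unmarked time $s$ has an integer label $z_s$ with $|z_s|\le d^8$. Each list also has a map $\rel$ that assigns to every coordinate $i\le m$ one of its times, the \emph{release time} of $i$.

A record is \emph{correct} for a run if the following hold.
\begin{itemize}
\item The lists come from $k$ distinct cheap components. Each list contains exactly the leaders of its component up to the marked time, and $\|u^s\|_\infty\le\frac23a_j$ at the marked time $s$.
\item Each label is $z_s=\lfloor(\|u^s\|_\infty-\|w^s_j\|_\infty)/\Delta_j\rfloor$.
\item In each list, $\rel(i)$ is the first unmarked time $s$ with $i\in A_s$, or the marked time if there is none.
\end{itemize}
These labels are in range because $da_j/\Delta_j=d^8$. So if $B_j\ge k$, some record is correct.

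For a correct record and $t=\rel(i)$, we have
\begin{equation}\label{eq:window}
\begin{cases}|u^t_i|-\|w^t_j\|_\infty\in[(z_t-5)\Delta_j,\,(z_t+1)\Delta_j]&\text{if $t$ is unmarked},\\ |u^t_i|\le\frac23a_j&\text{if $t$ is marked}.\end{cases}
\end{equation}

\emph{Replay.} Fix a record. We simulate the policy and read entries of $U^j$ only when required. To \emph{read coordinate $i$ at time $t$} means to read $U^j_{c,i}$ for all cells $c$ containing $w^t_{<j}$. This determines $u^t_i$ and the gradient of that coordinate of $u_j$ at $w^t$.

Exposure and leaders are determined by the simulated queries, without any reading. The replay aborts if a listed time is not a leader. By Lemma~\ref{lem:noise}(b), a query that is not $j$-exposed is answered without reading. At an exposed time $t$ with leader $s$, the replay takes two steps.
\begin{enumerate}
\item If $t$ is on a list, take in turn each $i$ that this list releases at $t$. Abort if some entry $U^j_{c,i}$ with $w^t_{<j}\in c$ has been read before. Otherwise read coordinate $i$, and abort if \eqref{eq:window} fails.
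\item If $s$ is on a list and $t$ precedes the marked time of that list, read only the coordinates with $\rel(i)\le t$, and abort if there are none. In all other cases read all coordinates. Compute $\nabla\Phi_j$ and $\|u^t\|_\infty$ as if the coordinates read were the only ones, and answer as in Lemma~\ref{lem:noise}(a).
\end{enumerate}

We show by induction on $t$ that, if the record is correct, the replay reproduces the run and never aborts. In the restricted case of step 2, the leader $s$ is unmarked, so all of $A_s$ has been released. The coordinates read thus include the active ones, and the answer is right.

In step 1, condition \eqref{eq:window} holds by correctness. Suppose that a required entry $U^j_{c,i}$ was read at a time $t'<t$. Then $w^{t'}_{<j}\in c$, so the leader of $t'$ lies in the component of $t$ and precedes $t$. It is therefore on the same list, and $t'$ precedes the marked time. Hence only coordinates with release time at most $t'$ were read at $t'$. This contradicts $\rel(i)=t$.

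\emph{The probability of not aborting.} A replay that does not abort performs $mk$ tests of \eqref{eq:window}, each on entries not read before. Given everything read earlier, these entries are independent and uniform, and one of them has $\chi_c(w^t_{<j})=1$. So $u^t_i$ has conditional density at most $1/(2a_j)$.

The set in \eqref{eq:window} is determined before the reading. Its length is at most $12\Delta_j$ at an unmarked time and $\frac43a_j$ at a marked time. A test is thus passed with conditional probability at most $6\tau$ or $2/3$, respectively. The probability that the record is correct is at most the product of these $mk$ numbers.

\emph{Summing over records.} For one list, summing over the maps $\rel$ gives at most $(2/3+6n\tau)^m\le(3/4)^m\le e^{-m/4}$. Its times and labels can be chosen in at most $(1+(T+1)(2d^8+1))^n\le(Td^9)^n$ ways. By \eqref{eq:dim},
\[
n\log(Td^9)\le20\nu J\log d\le d/(16J)\le m/8.
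\]
The sum over all records is at most $(e^{m/8}e^{-m/4})^k=e^{-mk/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Change of measure.} Let $k_j=\nu^{j-1}=Tp_j$. By the chain rule and Lemma~\ref{lem:noise}, $\mathrm{KL}(\P\,\|\,\P_j)\le k_j$. For any event $E$, data processing gives
\[
\P(E)\log\frac1{\P_j(E)}\le\mathrm{KL}(\P\,\|\,\P_j)+\log2.
\]
With Lemma~\ref{lem:cheap}, this yields $\P(B_j\ge k_j)\le16/m$. So, except with probability $16J/m\le1/10$, we have $B_j<\nu^{j-1}$ for all $j$.

Suppose that this holds and that level $1$ is solved at the output. Lemma~\ref{lem:count} gives $N_1\ge2\nu$ and, inductively,
\[
N_j\ge2\nu(2\nu^{j-1}-\nu^{j-1})=2\nu^j.
\]
For $j=J$ this contradicts $N_J\le T$. By Lemma~\ref{lem:func}(c), $\P(f(\hat x)-f^*\le\tau/2)\le1/10$. Hence the policy succeeds with probability at most $1/10$ for some fixed $U$.

\emph{Rescaling.} Replace $f(x)$ by $c_1f(c_2x)$, where $c_1\tau/2=\epsilon$ and $c_1c_2^2/2=10\mu$, and rescale the oracle accordingly. This preserves \eqref{eq:noise} with $\sigma=0$, and it preserves the form \eqref{eq:gauss}. The new function is $10\mu$-strongly convex, and its minimizer has squared norm at most $5\tau/c_2^2=\epsilon/(2\mu)\le R^2$. It is $\beta$-smooth provided that $120d^{15}S_J^2\le\kappa$. We have
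\[
120d^{15}S_J^2\le d^{16}\big(d^{46}\rho_1^{-2}\big)^{J-1}\nu^{J(J+1)/q}\le e^{AJ}\nu^{J^2/q},\qquad A=47\log d+2\log(1/\rho_1).
\]

\emph{Choice of the depth.} Take $\nu$ as in the theorem, and
\[
J=\bigg\lfloor\sqrt{\frac{q\log\kappa}{\log\nu}}-\frac{qA}{2\log\nu}\bigg\rfloor.
\]
Suppose that $J\ge1$. Then $AJ+(J^2/q)\log\nu\le\log\kappa$, so the smoothness condition holds. Also $J^2\le q\log\kappa$, so \eqref{eq:dim} holds. Therefore
\[
\log N\ge J\log\nu\ge\sqrt{q\log\nu\log\kappa}-qA/2-\log\nu,
\]
which is the first claim. If $J\le0$, the same display follows from $N\ge1$, which is shown next.

\emph{The statistical term.} Let $e_1$ be a unit vector and $s=\sqrt{0.4\epsilon/\mu}\le R$. The functions $f_\pm(x)=5\mu\|x\mp se_1\|^2$ are admissible, and their sets of $\epsilon$-optimal points are disjoint. Let
\[
G_\pm(x)=10\mu\big(x\mp se_1Z/p\big),\qquad Z\sim\mathrm{Bernoulli}(p),\qquad p=\min\Big\{1,\Big(\frac{20\mu s}{\rho\sigma}\Big)^q\Big\},
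\]
with $p=1$ if $\sigma=0$. The noise vanishes if $p=1$. Otherwise its $b$-th moment norm is at most $20\mu sp^{-1/q}=\rho\sigma$.

Run a policy with $T$ queries on both functions, with the same randomness. The runs coincide with probability at least $1-Tp$, so the two success probabilities sum to at most $1+Tp$. Hence $N\ge1/(3p)$. This gives $N\ge1$ and, since $(20\mu s)^2=160\mu\epsilon$, the second claim.
\end{proof}

\end{document}
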